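# Superconvergence of Randomized Subspace Iteration in the 2-Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized subspace iteration followed by truncation is a standard way to compute a rank-$k$ approximation. Gu's large deviation theorem bounds its singular value errors and its excess Frobenius and 2-norm errors by essentially one quantity. We show that the excess 2-norm error is of second order. If there is a gap after the $k$-th singular value and the sampled subspace also resolves the next singular vector, this error is bounded by the product of the convergence factors at indices $k$ and $k+1$. For an isolated $(k+1)$-st singular value there is a further factor inversely proportional to the sample size. We also strengthen all three of Gu's bounds for every matrix, through a symmetric mean of the trailing singular values. Lower bounds, valid matrix by matrix, show that the new rate in the number of iterations is exact, and that the rate in the sample size is exact for power-law spectra.

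**Key words:** low-rank approximation, randomized algorithms, subspace iteration, Ritz vectors, superconvergence.

## 1. Introduction

Low-rank approximations of large matrices are routinely computed by applying a few steps of subspace iteration to a Gaussian start matrix and truncating the result. This paper studies how fast the error of that approximation approaches the optimal one.

Let $A=U\Sigma V^T$ be the SVD of a real $m\times n$ matrix, $m\ge n$, with singular values $\sigma_1\ge\cdots\ge\sigma_n$. By the Eckart–Young theorem, the smallest errors of a rank-$k$ approximation are $\sigma_{k+1}$ in the 2-norm and $(\sum_{j>k}\sigma_j^2)^{1/2}$ in the Frobenius norm. Let $QB_k$ be the output of randomized subspace iteration with $\ell$ start vectors and $q$ iterations (Algorithm 2.1). Its *excess errors* are

$$
\Phi=\|A-QB_k\|_F^2-\sum_{j>k}\sigma_j^2,\qquad E=\|A-QB_k\|_2^2-\sigma_{k+1}^2 .
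$$

We assume $1\le k\le\ell<n$ and $\sigma_{\ell+1}>0$; if $\sigma_{\ell+1}=0$, both excess errors vanish almost surely. Arithmetic is exact. Our starting point is the following result.

**Theorem 1.1** (Gu [5, Theorem 5.8]). *Let $0\le p\le \ell-k$ and $0<\Delta\ll1$. Put $\tau_j=\sigma_{\ell-p+1}/\sigma_j$ and*

$$
\mathcal C_\Delta=\frac{e\sqrt\ell}{p+1}\Big(\frac2\Delta\Big)^{\frac1{p+1}}\Big(\sqrt{n-\ell+p}+\sqrt\ell+\sqrt{2\log(2/\Delta)}\Big).
$$

*With exception probability at most $\Delta$,*

$$
\sigma_j(QB_k)\ge\frac{\sigma_j}{\sqrt{1+\mathcal C_\Delta^2\tau_j^{4q+2}}}\quad(j\le k),\qquad \max(\Phi,E)\le k\,\sigma_k^2\,\mathcal C_\Delta^2\tau_k^{4q+2}.
$$

The bound on $E$ comes from the inequality $E\le\Phi$, part of Gu's Reverse Eckart and Young Theorem. Gu remarks that this passage through the Frobenius norm may weaken the result.

Much is known about related quantities. Halko, Martinsson and Tropp [6], Witten and Candès [13], Tropp and Webber [11], and Epperly and Webber [3] analyze the untruncated approximation $QQ^TA$, with worst-case sharp results in [3, 13]. Dong, Martinsson and Nakatsukasa [2] and Wang and Townsend [12] bound canonical angles by sums over the trailing spectrum. For $QB_k$, Musco and Musco [8] give gap-free iteration counts. Saibaba [10, Theorem 7] covers all unitarily invariant norms, with an excess that decays like $(\sigma_{k+1}/\sigma_k)^{2q}$. We know of no earlier bound that shows $E$ to be of higher order than $\Phi$.

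To describe our results, let $\gamma=1-\sigma_{k+1}^2/\sigma_k^2$. Section 5 defines explicit convergence factors $\varepsilon_j\le\mathcal C_\Delta^2\tau_j^{4q+2}$, in which $n$ does not appear explicitly. Our conclusions are as follows.

- Theorem 1.1 holds with $\varepsilon_j$ in place of $\mathcal C_\Delta^2\tau_j^{4q+2}$. On the same event, if $8k\varepsilon_{k+1}\le\gamma$, then
$$
E\le \frac{2\varepsilon_{k+1}}{\gamma}\,\Phi\le\frac{2k}{\gamma}\,\sigma_k^2\,\varepsilon_k\varepsilon_{k+1}.
$$
For an isolated $\sigma_{k+1}$, the last bound gains a further factor $O(\log(1/\Delta)/\ell)$ (Theorem 5.3).
- Under the same condition, $\sigma_k^2\varepsilon_k\varepsilon_{k+1}$ is the true size of $E$ at confidence level $1-\Delta$, for every matrix, every $q$ and every $\Delta\le1/8$, up to factors polynomial in $\ell$ and $1/\gamma$ (Theorem 5.4).
- If $\sigma_k>\sigma_{k+1}>\sigma_{\ell+1}$, then as $q$ grows, $\Phi$ has exact order $(\sigma_{\ell+1}/\sigma_k)^{4q}$ and $E$ has exact order $(\sigma_{\ell+1}^2/(\sigma_k\sigma_{k+1}))^{4q}$. If $\sigma_i=i^{-\beta}$ with $(4q+2)\beta>1$, then as $\ell$ grows, $\Phi$ has exact order $\ell^{-(4q+2)\beta}$ and $E$ has exact order $\ell^{-(8q+4)\beta-1}$ (Section 6).

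The underlying mechanism is classical. Knyazev [7] showed that the component of a Ritz vector along another well approximated eigenvector is of second order. Nakatsukasa [9] obtained refined Ritz vector bounds from residual structure, and Zhao [14] gives entrywise asymptotics for Ritz vectors in subspace iteration. We turn this mechanism into two-sided, nonasymptotic bounds on the approximation error. From [13] we borrow the device of treating the leading singular values as infinite. Elementary symmetric functions of the spectrum appear earlier in volume sampling [1] and in an exact distribution formula for complex Gaussian matrices [4].

Section 2 states the algorithm and Section 3 collects preliminary results. Sections 4 and 5 contain the deterministic and statistical analysis. Section 6 derives convergence rates, and Section 7 concludes.

## 2. Algorithm

**Algorithm 2.1. Randomized Subspace Iteration**

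*Input:* the matrix $A$ and integers $1\le k\le\ell<n$, $q\ge0$. *Output:* a rank-$k$ approximation.

1. Draw an $n\times\ell$ standard Gaussian matrix $\Omega$.
2. Compute an orthonormal basis $Q$ for the range of $Y=(AA^T)^qA\Omega$.
3. Compute the rank-$k$ truncated SVD $B_k$ of $B=Q^TA$, and return $QB_k$.

The matrix $G=V^T\Omega$ is standard Gaussian, so we may take $A=\Sigma$. The singular vectors $u_i$ are then the coordinate vectors. We write

$$
N=2q+1,\quad \lambda_i=\sigma_i^2,\quad w_i=\lambda_i^N,\quad H=\operatorname{diag}(\lambda_i),\quad W=\operatorname{diag}(w_i),\quad d=\lambda_k-\lambda_{k+1}.
$$

Thus $Y=W^{1/2}G$ and $\gamma=d/\lambda_k$.

## 3. Setup

Sections 3 and 4 apply to any subspace $\mathcal Q\subset\mathbb R^n$ of dimension at least $k$, with orthonormal basis $Q$ and projector $P=QQ^T$. Let $\theta_1\ge\cdots\ge\theta_k$ be the leading Ritz values of $H$ on $\mathcal Q$, with orthonormal Ritz vectors $X=(x_1,\dots,x_k)$. Put

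$$
\Theta=\operatorname{diag}(\theta_j),\qquad R=(r_1,\dots,r_k)=HX-X\Theta .
$$

Then $r_j\perp\mathcal Q$, the entries satisfy $r_{ij}=(\lambda_i-\theta_j)x_{ij}$, and

$$
QB_k=XX^TA,\qquad \theta_j=\sigma_j^2(QB_k),\qquad \Phi=\sum_{j\le k}(\lambda_j-\theta_j).
$$

For $k<h\le n$ define

$$
E_h=\sigma_{h-k}^2(A-QB_k)-\sigma_h^2,
$$

so that $E=E_{k+1}$. By Weyl's inequality $E_h\ge0$, and $\sum_hE_h=\Phi$. As in [5, Theorem 3.4], this gives $E_h\le\Phi$. In particular,

$$
\theta_k\ge\lambda_k-\Phi,\qquad y^THy\le(\lambda_{k+1}+E)\|y\|^2\le(\lambda_{k+1}+\Phi)\|y\|^2\quad\text{if }X^Ty=0. \tag{3.1}
$$

One number will measure the quality of $\mathcal Q$.

**Definition 3.1.** Let $\eta>0$. We call $\mathcal Q$ *$\eta$-dominant* if

$$
\sum_{i=1}^n w_iy_i^2\le\eta\sum_{i>k}y_i^2\qquad\text{for all }y\perp\mathcal Q .
$$

We put $\varepsilon_i=\eta/w_i$ and $\bar\Phi=\sum_{j\le k}\lambda_j\varepsilon_j\le k\lambda_k\varepsilon_k$.

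Since $w_k>0$, this condition itself forces $\dim\mathcal Q\ge k$.

**Lemma 3.2.** *If $\mathcal Q$ is $\eta$-dominant, then $\|(I-P)u_i\|^2\le\varepsilon_i$ for all $i$, and*

$$
\theta_j\ge\frac{\lambda_j}{1+\varepsilon_j}\quad(j\le k),\qquad \Phi\le\sum_{j\le k}\lambda_j\|(I-P)u_j\|^2\le\bar\Phi .
$$

**Proof.** Let $\Pi$ project onto the first $k$ coordinates. The hypothesis says $\|(I-P)(W+\eta\Pi)^{1/2}\|_2^2\le\eta$, which gives the first claim. It also shows that the leading $k\times k$ block of $I-P$ is at most $\operatorname{diag}(\eta/(w_j+\eta))$. So the leading block of $\Sigma P\Sigma$ is at least $\operatorname{diag}(\lambda_j/(1+\varepsilon_j))$.

The $k$ largest eigenvalues of $\Sigma P\Sigma$ are the $\theta_j$, so interlacing gives the bound on $\theta_j$. Finally, $\sum_j\theta_j$ is at least the trace of that block. This gives the first bound on $\Phi$, for any subspace. **Q.E.D.**

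**Lemma 3.3.** *For any $\mathcal Q$ with $\theta_k>0$, each of the following is at most $\Phi$:*

$$
\text{(a) }\sum_{j\le k}\frac{\|r_j\|^2}{\theta_j},\qquad
\text{(b) }\sum_{j\le k}\sum_{i>k}(\theta_j-\lambda_i)x_{ij}^2,\qquad
\text{(c) }d\sum_{j\le k}\sum_{i>k}x_{ij}^2 .
$$

**Proof.** The matrix $Z=H^{1/2}X\Theta^{-1/2}$ has orthonormal columns. Hence

$$
\sum_{j\le k}\lambda_j\ge\operatorname{tr}Z^THZ=\sum_{j\le k}\big(\theta_j+\|r_j\|^2/\theta_j\big),
$$

which proves (a).

Split $X$ after row $k$ into $X_1$ and $X_2$. Put $C=X_1X_1^T$, $D_1=\operatorname{diag}(\lambda_j-\lambda_{k+1})_{j\le k}$ and $D_2=\operatorname{diag}(\lambda_{k+1}-\lambda_i)_{i>k}$. Then $\Theta-\lambda_{k+1}I=X_1^TD_1X_1-X_2^TD_2X_2$, so

$$
\Phi=\operatorname{tr}D_1(I-C)+\operatorname{tr}X_2^TD_2X_2 .
$$

Since $\operatorname{tr}(I-C)=\|X_2\|_F^2$, this proves (c). The sum in (b) equals $\operatorname{tr}(\Theta-\lambda_{k+1}I)X_2^TX_2+\operatorname{tr}X_2^TD_2X_2$. Its first term is at most

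$$
\operatorname{tr}X_1^TD_1X_1(I-X_1^TX_1)=\operatorname{tr}D_1(C-C^2)\le\operatorname{tr}D_1(I-C).\qquad\textbf{Q.E.D.}
$$

## 4. Deterministic Analysis

### 4.1. A Second-Order Reverse Eckart and Young Theorem

Define

$$
S_i=\sum_{j\le k}\frac{r_{ij}^2}{\theta_j},\qquad
\mathcal N=\Big\{i>k:\ \lambda_i\ge\lambda_{k+1}-\frac{4\varepsilon_{k+1}\bar\Phi}{\gamma}\Big\},\qquad \mu=|\mathcal N| .
$$

The set $\mathcal N$ indexes the singular values within a second-order distance of $\sigma_{k+1}$.

**Theorem 4.1.** *Let $\mathcal Q$ be $\eta$-dominant, and let $h>k$ satisfy*

$$
8k\varepsilon_h\le\gamma. \tag{4.1}
$$

*Then $E_h\le2\varepsilon_h\Phi/\gamma$. If (4.1) holds for $h=k+1$, then also*

$$
E\le\frac4\gamma\sum_{i\in\mathcal N}S_i. \tag{4.2}
$$

**Remark 4.1.** The numbers $E_h$ sum to $\Phi$. The theorem says that a singular value whose direction is well captured by $\mathcal Q$ receives only a small share of this sum.

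**Proof of Theorem 4.1.** We first record that

$$
\bar\Phi\le d/8,\qquad N\bar\Phi\le\lambda_h/8. \tag{4.3}
$$

The first inequality holds because $\varepsilon_k\le\varepsilon_h$. For the second,

$$
\frac{N\bar\Phi}{\lambda_h}\le k\varepsilon_hN\Big(\frac{\lambda_h}{\lambda_k}\Big)^{N-1}\le k\varepsilon_hN(1-\gamma)^{N-1}\le\frac{k\varepsilon_h}{\gamma},
$$

since $N\gamma(1-\gamma)^{N-1}\le1$.

We may assume $E_h>0$. Put $s=\lambda_h+E_h$. By (3.1) and (4.3), $\theta_k-s\ge3d/4$, so $\theta_j/(\theta_j-s)\le4/(3\gamma)$ for $j\le k$.

There is an $(h-k)$-dimensional space of vectors $y$ with $X^Ty=0$ and $y^THy\ge s\|y\|^2$. Its sum with the range of $X$ has dimension $h$. So that sum contains a nonzero $z=Xa+y$ whose first $h-1$ coordinates vanish. Since $X^THy=R^Tz$,

$$
-\sum_{i\ge h}(s-\lambda_i)z_i^2=z^T(H-sI)z\ge a^T(\Theta-sI)a+2a^TR^Tz\ge-\sum_{j\le k}\frac{(r_j^Tz)^2}{\theta_j-s}.
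$$

Applying the Cauchy–Schwarz inequality to each $r_j^Tz$ gives

$$
1\le\sum_{j\le k}\sum_{i\ge h}\frac{r_{ij}^2}{(\theta_j-s)(s-\lambda_i)}. \tag{4.4}
$$

Split each term using $1=w_i/w_h+(1-w_i/w_h)$. Bernoulli's inequality gives $1-w_i/w_h\le N(s-\lambda_i)/\lambda_h$, and so

$$
\frac{1-w_i/w_h}{(\theta_j-s)(s-\lambda_i)}
=\frac{1-w_i/w_h}{\theta_j-\lambda_i}\Big(\frac1{s-\lambda_i}+\frac1{\theta_j-s}\Big)
\le\frac1{\theta_j-\lambda_i}\Big(\frac N{\lambda_h}+\frac4{3d}\Big).
$$

Now $r_{ij}^2/(\theta_j-\lambda_i)=(\theta_j-\lambda_i)x_{ij}^2$, and all terms in Lemma 3.3(b) are nonnegative because $\theta_k>\lambda_{k+1}$. By that lemma and (4.3), the second parts contribute at most $1/8+1/6=7/24$ to (4.4). The first parts therefore contribute at least $17/24$, which implies

$$
\frac\gamma2\le\sum_{i\ge h}\frac{w_i}{w_h}\,\frac{S_i}{s-\lambda_i}. \tag{4.5}
$$

Since $r_j\perp\mathcal Q$, dominance and Lemma 3.3(a) give $\sum_i(w_i/w_h)S_i\le\varepsilon_h\Phi$. As $s-\lambda_i\ge E_h$, the first claim follows.

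For $h=k+1$, the same estimate shows that the indices outside $\mathcal N$ contribute at most $\gamma/4$ to (4.5). The remaining indices contribute at most $\sum_{i\in\mathcal N}S_i/E$. This proves (4.2). **Q.E.D.**

### 4.2. Removing One Direction

To estimate a single $S_h$, and to bound $E$ from below, we compare $\mathcal Q$ with a subspace that does not involve $u_h$. Put

$$
\tilde{\mathcal Q}=\mathcal Q\cap u_h^\perp,\qquad \alpha=\|Pu_h\|,\qquad v=Pu_h/\alpha,\qquad b=\tilde R^Tv .
$$

Tildes denote the quantities of Section 3 for $H$ and $\tilde{\mathcal Q}$. When $\alpha>0$, the space $\mathcal Q$ is the orthogonal sum of $\tilde{\mathcal Q}$ and the line through $v$. The columns of $\tilde R$ are orthogonal to both $\tilde{\mathcal Q}$ and $u_h$.

**Lemma 4.2.** *Let $\mathcal Q$ be $\eta$-dominant, let $8k\varepsilon_{k+1}\le\gamma$, and let $h\in\mathcal N$. Then $\alpha>0$, $\dim\tilde{\mathcal Q}\ge k$, and:*

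*(a) $w_h\ge\frac{15}{16}w_{k+1}$ and $\|\tilde\Theta^{-1/2}\tilde R^TW^{1/2}\|_F^2\le\eta\bar\Phi$.*

*(b) $S_h\le3\,b^T\tilde\Theta^{-1}b$.*

*(c) If $h=k+1$, then*

$$
\alpha^2\ge\frac78,\qquad E\ge\frac{b_k^2}{3d},\qquad \|W^{1/2}\tilde r_k\|^2\ge\frac78w_k(\lambda_k-\tilde\theta_k)^2 .
$$

**Proof.** (a) We have $\lambda_{k+1}-\lambda_h\le\bar\Phi/2\le d/16$. Bernoulli's inequality and (4.3) give $w_h\ge\frac{15}{16}w_{k+1}>\eta$. Hence $\alpha^2\ge1-\varepsilon_h>0$.

Given $y\perp\tilde{\mathcal Q}$, change its $h$-th coordinate so that it is also orthogonal to $v$, and apply Definition 3.1. Since $w_h>\eta$, the $h$-th terms may be dropped from both sides. Thus $\tilde{\mathcal Q}$ is $\eta$-dominant for the matrix obtained by setting $\sigma_h=0$. That matrix has the same Ritz pairs on $\tilde{\mathcal Q}$ and the same leading $k$ singular values. Lemma 3.2 therefore gives $\tilde\Phi\le\bar\Phi\le d/8$. Moreover $\|W^{1/2}\tilde r_j\|^2\le\eta\|\tilde r_j\|^2$, and Lemma 3.3(a) completes (a).

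(b) Let $\mathcal Y$ be the orthogonal complement of the range of $\tilde X$ in $\mathcal Q$, and let $H_{\mathcal Y}$ be the compression of $H$ to $\mathcal Y$. By (3.1),

$$
H_{\mathcal Y}\preceq(\lambda_{k+1}+d/8)I,\qquad \theta_j-\lambda_{k+1}\ge7d/8 .
$$

For $y\in\mathcal Y$ we have $\tilde X^THy=b\,(v^Ty)$. Write $x_j=\tilde Xa_j+z_j$ with $z_j\in\mathcal Y$. Testing the Ritz equation against $\mathcal Y$ gives $(\theta_jI-H_{\mathcal Y})z_j=v\,(b^Ta_j)$. Since $u_h^Tx_j=\alpha v^Tz_j$,

$$
x_{hj}=\alpha\,\varphi_j\,b^Ta_j,\qquad 0<\varphi_j:=v^T(\theta_jI-H_{\mathcal Y})^{-1}v\le\frac7{6(\theta_j-\lambda_{k+1})}. \tag{4.6}
$$

Also $\theta_j-\lambda_h\le\frac{15}{14}(\theta_j-\lambda_{k+1})$. Hence $|r_{hj}|\le\frac54|b^Ta_j|$, and $S_h\le\frac{25}{16}\|\Theta^{-1/2}X^T\tilde Xb\|^2$. Next,

$$
\Theta^{-1/2}X^T\tilde X\tilde\Theta^{1/2}=\Theta^{-1/2}X^TH\tilde X\tilde\Theta^{-1/2}-\Theta^{-1/2}X^T\tilde R\tilde\Theta^{-1/2}.
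$$

The first term has norm at most $1$, because $H^{1/2}X\Theta^{-1/2}$ and $H^{1/2}\tilde X\tilde\Theta^{-1/2}$ have orthonormal columns. The second has norm at most $(\tilde\Phi/\theta_k)^{1/2}\le7^{-1/2}$. Since $\frac{25}{16}(1+7^{-1/2})^2<3$, part (b) follows.

(c) Here $\alpha^2\ge1-\varepsilon_{k+1}\ge7/8$. Apply (3.1) to $y=(I-XX^T)u_{k+1}$, and use $(H-\lambda_{k+1}I)u_{k+1}=0$, to get

$$
E\ge y^T(H-\lambda_{k+1}I)y=\sum_{j\le k}(\theta_j-\lambda_{k+1})x_{k+1,j}^2 .
$$

We have $v^THv\ge\lambda_{k+1}\alpha^2\ge\lambda_{k+1}-d/8$. By Jensen's inequality,

$$
\varphi_j\ge\frac1{\theta_j-v^THv}\ge\frac7{8(\theta_j-\lambda_{k+1})}.
$$

With (4.6), this gives

$$
E\ge\Big(\frac78\Big)^3\sum_{j\le k}\frac{(b^Ta_j)^2}{\theta_j-\lambda_{k+1}}. \tag{4.7}
$$

Comparing Rayleigh quotients shows that $\mathcal Y$ meets the range of $X$ only in zero. So $\tilde X^TX$ is invertible, and there is a vector $x=Xc=\tilde x_k+z$ with $z\in\mathcal Y$. Then $b_k=\sum_jc_j\,b^Ta_j$. Put

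$$
J=x^T(H-\lambda_{k+1}I)x=\sum_j(\theta_j-\lambda_{k+1})c_j^2\ge\tfrac78d\|z\|^2 .
$$

Since $\tilde r_k\perp u_{k+1}$, we have $b_k^2\le\|\tilde r_k\|^2(1-\alpha^2)\le\lambda_k\tilde\Phi\,\varepsilon_{k+1}\le d^2/64$. Expanding $J$ gives

$$
J\le d+2|b_k|\,\|z\|+\tfrac d8\|z\|^2\le\tfrac98d+\tfrac d4\|z\|^2\le\tfrac98d+\tfrac27J .
$$

Thus $J\le63d/40$. The Cauchy–Schwarz inequality and (4.7) yield $b_k^2\le(8/7)^3EJ\le3dE$.

Finally, Lemma 3.3(c) gives $\sum_{i\le k}\tilde x_{ik}^2\ge7/8$. Therefore

$$
\|W^{1/2}\tilde r_k\|^2\ge w_k\sum_{i\le k}(\lambda_i-\tilde\theta_k)^2\tilde x_{ik}^2\ge\tfrac78w_k(\lambda_k-\tilde\theta_k)^2.\qquad\textbf{Q.E.D.}
$$

## 5. Statistical Analysis

From now on $\mathcal Q$ is the range of $W^{1/2}G$, and $0<\Delta<1$. Let $t_i=\sum_{j\ge i}w_j$, with $t_i=0$ for $i>n$. For $0\le p\le\ell-k$ define

$$
T_p=\Big((p+1)!\sum_{\ell-p<i_0<\cdots<i_p\le n}w_{i_0}\cdots w_{i_p}\Big)^{\frac1{p+1}},\qquad
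\eta_p=\frac{e^2\ell}{(p+1)^2}\Big(\frac2\Delta\Big)^{\frac2{p+1}}T_p .
$$

We fix

$$
\eta=\min_{0\le p\le\ell-k}\eta_p ,
$$

and define $\varepsilon_i$, $\bar\Phi$ and $\mu$ from this $\eta$ as before. Expanding products shows that

$$
(p+1)!\,w_{\ell+1}^{p+1}\le T_p^{p+1}\le(p+1)!\;t_{\ell-p+1}\cdots t_{\ell+1},\qquad T_p\le t_{\ell-p+1}. \tag{5.1}
$$

In particular $\eta\ge w_{\ell+1}$, so the condition $8k\varepsilon_{k+1}\le\gamma$ implies $\ell\ge k+1$.

### 5.1. Statistical Tools

Fix $p$ and write $\nu=p+1$. In this subsection the subscripts 1 and 2 split rows after index $\ell-p$, so that $W_2=\operatorname{diag}(w_i)_{i>\ell-p}$. The letter $\zeta$ denotes a standard normal variable.

**Lemma 5.1.** *Let $L\ge\nu$. Let $G'$, $G''$ and $g$ be independent and standard Gaussian, of sizes $(L-\nu)\times L$, $(n-\ell+p)\times L$ and $L\times1$. Then*

$$
\omega=\min\{\|W_2^{1/2}G''z\|^2:\ G'z=0,\ g^Tz=1\}
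$$

*satisfies, for every $x>0$,*

$$
\mathbb P\{\omega\ge x\}\le\frac1{\sqrt{\pi\nu}}\Big(\frac{eT_p}{\nu x}\Big)^{\nu/2}.
$$

**Proof.** Restricting to the null space of $G'$, we may assume $L=\nu$. Then $\omega=1/(g^TM^{-1}g)$ with $M=G''^TW_2G''$. Given $M$, the event confines $g$ to an ellipsoid of volume $(\pi/x)^{\nu/2}(\det M)^{1/2}/\Gamma(\nu/2+1)$. The density of $g$ is at most $(2\pi)^{-\nu/2}$, and $\mathbb E\det M=T_p^\nu$ by the Cauchy–Binet formula. Now use Jensen's inequality and $\Gamma(\nu/2+1)\ge\sqrt{\pi\nu}\,(\nu/2e)^{\nu/2}$. **Q.E.D.**

Almost surely $G_1$ has full row rank, and

$$
F(\xi)=\min\{\|W_2^{1/2}(\xi_2-G_2z)\|^2:\ G_1z=\xi_1\}
$$

is a positive semidefinite quadratic form on $\mathbb R^n$. Let $\|F\|$ be its largest eigenvalue.

**Proposition 5.2.** *The subspace $\mathcal Q$ is $\eta$-dominant with exception probability at most $\Delta$.*

**Proof.** Choose $p$ with $\eta_p=\eta$. Let $y\perp\mathcal Q$ and $\xi=W^{1/2}y$, so that $G^T\xi=0$. With $z$ the minimizer defining $F(\xi)$,

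$$
\|\xi\|^2=\xi^T(\xi-Gz)=y_2^TW_2^{1/2}(\xi_2-G_2z)\le\|y_2\|\,\|F\|^{1/2}\|\xi\| .
$$

Since $\ell-p\ge k$, it suffices to show that $\mathbb P\{\|F\|>\eta\}\le\Delta$.

Apply Lemma 5.1 with $L=\ell+1$, and rotate $g$ onto the last coordinate axis. This shows that $\omega$ is distributed as $F(\xi)/\chi^2$. Here $\xi$ is now standard Gaussian, $\chi^2$ is chi-squared with $\ell+1$ degrees of freedom, and $G,\xi,\chi$ are independent. We have $F(\xi)\ge\|F\|\zeta^2$, where $\zeta$ is the component of $\xi$ along a top eigenvector of $F$. This $\zeta$ is independent of $G$ and $\chi$. Therefore

$$
\mathbb P\{\|F\|>\eta\}\;\mathbb P\Big\{\zeta^2\ge\frac{\nu\chi^2}{\ell+1}\Big\}\le\mathbb P\Big\{\omega\ge\frac{\nu\eta}{\ell+1}\Big\}.
$$

The function $x\mapsto\mathbb P\{\zeta^2\ge x\}$ is convex. By Jensen's inequality and the standard Mills ratio bound, the second factor on the left is at least

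$$
\mathbb P\{\zeta^2\ge\nu\}\ge\sqrt{\frac2\pi}\,\frac{\sqrt\nu}{\nu+1}\,e^{-\nu/2}.
$$

Hence

$$
\mathbb P\{\|F\|>\eta\}\le\frac{\nu+1}{\sqrt2\,\nu}\Big(\frac{e^2(\ell+1)T_p}{\nu^2\eta}\Big)^{\nu/2}
=\frac{1+1/\nu}{\sqrt2}\Big(1+\frac1\ell\Big)^{\nu/2}\frac\Delta2 .
$$

This is at most $\Delta$, because $\nu\le\ell$ and $(1+1/\nu)^{\nu+2}\le8$. **Q.E.D.**

We also need the distribution of the vector $b$ of Section 4.2. Suppose $\ell>k$, and fix $h>k$ with $w_h>0$. Rotate the columns of $G$ so that row $h$ becomes $(\chi,0,\dots,0)$. The other rows remain standard Gaussian and independent of $\chi$, and $\chi^2$ has $\ell$ degrees of freedom.

The first column of $W^{1/2}G$ is now $f=\sqrt{w_h}\,\chi u_h+W^{1/2}\xi$, with $\xi$ standard Gaussian in $u_h^\perp$. The other columns span $\tilde{\mathcal Q}$. We have $v=(I-\tilde P)f/\|(I-\tilde P)f\|$ and $\alpha=\sqrt{w_h}\,\chi/\|(I-\tilde P)f\|$. Consequently

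$$
b=\frac{\alpha}{\sqrt{w_h}\,\chi}\,\tilde R^TW^{1/2}\xi,\qquad\text{with }\tilde{\mathcal Q},\ \xi,\ \chi\text{ independent}. \tag{5.2}
$$

We choose $\tilde X$, and hence $\tilde R$, as a function of $\tilde{\mathcal Q}$.

### 5.2. Large Deviation Bounds

The following is our main result.

**Theorem 5.3.** *Let $QB_k$ be computed by Algorithm 2.1.*

*(a) With exception probability at most $\Delta$, all of the following hold:*

$$
\sigma_j(QB_k)\ge\frac{\sigma_j}{\sqrt{1+\varepsilon_j}}\quad(j\le k),\qquad E\le\Phi\le\bar\Phi=\sum_{j\le k}\sigma_j^2\varepsilon_j,
$$

$$
\sigma_{h-k}^2(A-QB_k)\le\sigma_h^2+\frac{2\varepsilon_h}{\gamma}\,\Phi\qquad\text{for every }h>k\text{ with }8k\varepsilon_h\le\gamma .
$$

*(b) If $8k\varepsilon_{k+1}\le\gamma$, then with exception probability at most $2\Delta$,*

$$
\|A-QB_k\|_2^2\le\sigma_{k+1}^2+\frac{70\,\mu\,\lceil\log(1/\Delta)\rceil}{\ell}\cdot\frac{\varepsilon_{k+1}\bar\Phi}{\gamma}.
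$$

*(c) For each $0\le p\le\ell-k$, with exception probability at most $\Delta$,*

$$
\Phi\le\frac{2e}{p+1}\Big(\frac7\Delta\Big)^{\frac2{p+1}}T_p\sum_{j\le k}\sigma_j^{-4q}.
$$

**Remark 5.1.** By (5.1), $T_p\le(n-\ell+p)w_{\ell-p+1}$, so $\varepsilon_j<\mathcal C_\Delta^2\tau_j^{4q+2}$ for every admissible $p$. Thus (a) implies Theorem 1.1, constants included. It also gives, for every matrix with $\gamma>0$,

$$
E\le k\sigma_k^2\varepsilon_k\min\{1,\,8k\varepsilon_{k+1}/\gamma\}.
$$

Part (c) improves the bound on $\Phi$ when $p\ll\ell$ and $p$ is not small compared with $\log(1/\Delta)$.

**Remark 5.2.** The quantity $T_p$ can be far smaller than the tail sum $t_{\ell-p+1}$. If $\sigma_i=\rho^i$, then (5.1) gives

$$
T_p\le\frac{p+1}{1-\rho^{4q+2}}\,\rho^{(\ell+1-p/2)(4q+2)},
$$

whereas Theorem 1.1 involves $\rho^{(\ell+1-p)(4q+2)}$. The exponent $1/(p+1)$ on $\Delta$ therefore costs about $p/2$ columns instead of $p$.

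**Remark 5.3.** If $\sigma_k=\sigma_{k+1}$, let $j$ be the last index with $\sigma_j>\sigma_{k+1}$; if there is none, then $E=0$. Since $\|A-QB_k\|_2\le\|A-QB_j\|_2$ and $\sigma_{j+1}=\sigma_{k+1}$, the theorem for rank $j$ bounds $E$.

**Proof of Theorem 5.3.** Part (a) combines Proposition 5.2, Lemma 3.2 and Theorem 4.1.

For (b), put $\kappa=\lceil\log(1/\Delta)\rceil$. If $\kappa>\ell/4$, the claim follows from (a), so assume $\kappa\le\ell/4$. For each $h\in\mathcal N$, use the corresponding representation (5.2) to define

$$
K=\tilde\Theta^{-1/2}\tilde R^TW^{1/2},\qquad Z_h=\frac{\|K\xi\|^2}{\|K\|_F^2\,\chi^2},
$$

with $Z_h=0$ if $K=0$. When $\mathcal Q$ is $\eta$-dominant, (4.2) and Lemma 4.2(a,b) give

$$
E\le\frac{12}\gamma\sum_{h\in\mathcal N}\frac{\eta\bar\Phi}{w_h}Z_h\le\frac{64}5\cdot\frac{\varepsilon_{k+1}\bar\Phi}{\gamma}\sum_{h\in\mathcal N}Z_h .
$$

Given $\tilde{\mathcal Q}$, the ratio $\|K\xi\|^2/\|K\|_F^2$ is a convex combination of squared standard normal variables. Its $\kappa$-th moment is therefore at most $(2\kappa-1)!!\le\kappa^\kappa$. Also

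$$
\mathbb E\chi^{-2\kappa}=\prod_{i=1}^\kappa(\ell-2i)^{-1}\le(2/\ell)^\kappa .
$$

Thus $(\mathbb EZ_h^\kappa)^{1/\kappa}\le2\kappa/\ell$. By the Minkowski and Markov inequalities, $\sum_hZ_h\le2e\kappa\mu/\ell$ with exception probability at most $e^{-\kappa}\le\Delta$. Since $128e/5<70$, part (b) follows.

For (c), the definition of $F$ gives $\|(I-P)u_j\|^2\le F(u_j)/w_j$ for $j\le k$. By the proof of Lemma 3.2,

$$
\Phi\le S:=\sum_{j\le k}\sigma_j^{-4q}F(u_j).
$$

Let $a=\sum_{j\le k}\pm\sigma_j^{-2q}u_j$ with independent random signs. Given $G$, the variable $F(a)$ has mean $S$ and second moment at most $3S^2$. The Paley–Zygmund inequality gives $F(a)\ge S/2$ with conditional probability at least $1/12$. For fixed signs, rotating the rows of $G_1$ shows that $F(a)$ is distributed as $\|a\|^2\omega$, with $L=\ell$ in Lemma 5.1. Hence

$$
\mathbb P\{S>x\}\le7\Big(\frac{2eT_p\|a\|^2}{\nu x}\Big)^{\nu/2},\qquad\|a\|^2=\sum_{j\le k}\sigma_j^{-4q}.\qquad\textbf{Q.E.D.}
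$$

### 5.3. Lower Bounds

Assume $d>0$ and define

$$
\delta_*=\min\Big\{d,\ \max\Big\{\frac{d\,\varepsilon_k}{\ell^5},\ \frac{(\lambda_k-\lambda_{\ell+1})\,t_{2\ell}}{\ell\,w_k}\Big\}\Big\}.
$$

**Theorem 5.4.** *There is an absolute constant $c>0$ such that the following hold for all $A,k,\ell,q$ with $d>0$ and all $0<\Delta\le1/8$.*

*(a) With probability at least $4\Delta$,*

$$
\Phi\ge\sigma_k^2-\sigma_k^2(QB_k)\ge c\,\delta_* .
$$

*(b) If $8k\varepsilon_{k+1}\le\gamma$, then with probability at least $\Delta$,*

$$
E\ge c\,\frac{w_k}{w_{k+1}}\,\frac{\delta_*^2}{\ell\,d}\ge\frac{c\,\gamma}{\ell^{11}}\,\sigma_k^2\varepsilon_k\varepsilon_{k+1}.
$$

**Remark 5.4.** The last expression differs from the upper bound $2k\sigma_k^2\varepsilon_k\varepsilon_{k+1}/\gamma$ by a factor that depends only on $k$, $\ell$ and $\gamma$. Up to that factor, the dependence on $n$, $q$, $\Delta$ and the trailing spectrum is optimal for each individual matrix. The power of $\ell$ is crude. Corollary 6.2 removes it when the tail decays regularly.

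**Proof of Theorem 5.4.** The absolute constant $c$ may change from line to line.

(a) Let $g_i^T$ be the rows of $G$, and set

$$
\omega_*=\min\Big\{\sum_{i>k}(\lambda_k-\lambda_i)w_i(g_i^Tz)^2:\ g_1^Tz=\cdots=g_{k-1}^Tz=0,\ g_k^Tz=1\Big\}.
$$

The range of $X$ contains a unit vector $y=W^{1/2}Gz$ whose first $k-1$ coordinates vanish. Since $y^THy\ge\theta_k$,

$$
\lambda_k-\theta_k\ge\sum_{i>k}(\lambda_k-\lambda_i)y_i^2\ge\max\Big\{d(1-y_k^2),\frac{\omega_*y_k^2}{w_k}\Big\}\ge\frac12\min\Big\{d,\frac{\omega_*}{w_k}\Big\}.
$$

It suffices to show that each of the two inequalities

$$
\omega_*\ge c\,(\lambda_k-\lambda_{\ell+1})\,t_{2\ell}/\ell,\qquad \omega_*\ge c\,d\eta/\ell^5 \tag{5.3}
$$

holds with probability at least $4\Delta$.

Put $L=\ell-k+1$ and $D=\operatorname{diag}((\lambda_k-\lambda_i)w_i)_{i>k}$. As in Lemma 5.1, $\omega_*$ is distributed as $1/(g^TM^{-1}g)$. Here $M=\hat G^TD\hat G$, and $\hat G$ and $g$ are independent and standard Gaussian, of sizes $(n-k)\times L$ and $L\times1$. Let $\hat t_i$ be the sum of all but the $i-1$ largest diagonal entries of $D$. Then

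$$
\hat t_i\ge d\,t_{k+i},\qquad \hat t_L\ge(\lambda_k-\lambda_{\ell+1})\,t_{2\ell}.
$$

Let $\rho_i$ be the squared distance of column $i$ of $D^{1/2}\hat G$ from the span of the earlier columns. Given those columns, $\rho_i$ is a positive semidefinite Gaussian quadratic form with trace at least $\hat t_i$. Jensen's inequality and $\mathbb E|\zeta|^{-2/3}<3$ give

$$
\mathbb E\big[\rho_i^{-1/3}\mid\text{earlier columns}\big]\le3\,\hat t_i^{\,-1/3}. \tag{5.4}
$$

By rotational invariance, $\omega_*$ is distributed as $\rho_L/\chi^2$, where $\chi^2$ has $L$ degrees of freedom. By Markov's inequality, each of $\rho_L\ge\hat t_L/12^3$ and $\chi^2\le4L$ fails with probability at most $1/4$. So the first inequality in (5.3) holds with probability at least $1/2\ge4\Delta$.

For the second, let $1\le\nu\le L$. Every $\nu\times\nu$ principal minor of $M^{-1}$ is distributed as $(\rho_{L-\nu+1}\cdots\rho_L)^{-1}$. By (5.1) and $\eta\le\eta_{\nu-1}$,

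$$
\hat t_{L-\nu+1}\cdots\hat t_L\ge\frac{d^\nu\,T_{\nu-1}^\nu}{\nu!}\ge\frac{\Delta^2}4\Big(\frac{d\eta}{e^2\ell}\Big)^\nu .
$$

Put $\psi=c_0d\eta/\ell^4$, and expand $\det(I+\psi M^{-1})$ in principal minors. There are at most $\ell^\nu$ minors of order $\nu$. Subadditivity of the cube root and (5.4) give

$$
\mathbb E\big(\det(I+\psi M^{-1})-1\big)^{1/3}\le\Big(\frac4{\Delta^2}\Big)^{1/3}\sum_{\nu\ge1}\big(27e^2c_0\big)^{\nu/3}.
$$

For a small absolute constant $c_0$, Markov's inequality shows that, with probability at least $3/4$,

$$
\det(I+\psi M^{-1})\le1+\frac1{64\Delta^2}\le\frac1{32\Delta^2}.
$$

Now condition on such an $M$, with eigenvalues $m_i$. Comparing a square with its inscribed disc gives

$$
\mathbb P\{|\zeta|\le x\}^2\ge1-e^{-x^2/2}\ge(1+2/x^2)^{-1}.
$$

So, with probability at least $\det(I+\psi M^{-1})^{-1/2}\ge\sqrt{32}\,\Delta$, every component of $g$ in the eigenbasis of $M$ has square at most $2m_i/\psi$. On this event $g^TM^{-1}g\le2\ell/\psi$. Since $\frac34\sqrt{32}>4$, the second inequality in (5.3) follows.

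(b) Take $h=k+1$ in (5.2). Since $\tilde\theta_k\le\theta_k$, part (a) shows that $\lambda_k-\tilde\theta_k\ge c\delta_*$ with probability at least $4\Delta$. This event depends only on $\tilde{\mathcal Q}$.

Given $\tilde{\mathcal Q}$, we can write $\tilde r_k^TW^{1/2}\xi=\|W^{1/2}\tilde r_k\|\,\zeta$. With conditional probability at least $1/2$, we have $|\zeta|\ge1/4$ and $\chi^2\le4\ell$. By Proposition 5.2, with probability at least $2\Delta-\Delta$ these events all occur and $\mathcal Q$ is also $\eta$-dominant. Lemma 4.2(c) and (5.2) then give

$$
E\ge\frac{\alpha^2\|W^{1/2}\tilde r_k\|^2\zeta^2}{3d\,w_{k+1}\chi^2}\ge c\,\frac{w_k}{w_{k+1}}\,\frac{\delta_*^2}{\ell d}.
$$

Finally, $\varepsilon_k\le1$ implies $\delta_*\ge d\varepsilon_k/\ell^5$, and $w_k\varepsilon_k/w_{k+1}=\varepsilon_{k+1}$. **Q.E.D.**

## 6. Rates of Convergence

Fix $\Delta\le1/8$. We say that an error has *exact order* $f$ if it is at most $Cf$ with probability at least $1-2\Delta$, and at least $cf$ with probability at least $\Delta$. The positive constants $c$ and $C$ must not depend on the parameter being varied.

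**Corollary 6.1.** *Fix $A$, $k$ and $\ell$ with $\sigma_k>\sigma_{k+1}>\sigma_{\ell+1}>0$. As $q\to\infty$, the errors $\Phi$ and $E$ have exact orders*

$$
\Big(\frac{\sigma_{\ell+1}}{\sigma_k}\Big)^{4q}\qquad\text{and}\qquad\Big(\frac{\sigma_{\ell+1}}{\sigma_k}\cdot\frac{\sigma_{\ell+1}}{\sigma_{k+1}}\Big)^{4q}.
$$

**Proof.** We have $w_{\ell+1}\le\eta\le\eta_0\le4e^2\ell n\Delta^{-2}w_{\ell+1}$, so $8k\varepsilon_{k+1}\le\gamma$ for large $q$. Apply Theorems 5.3(a) and 5.4. **Q.E.D.**

When $\sigma_{k+1}$ is close to $\sigma_k$, the 2-norm error thus converges at nearly twice the rate in Theorem 1.1.

**Corollary 6.2.** *Suppose that $k\le\ell/2$, $\lambda_{\ell+1}\le\lambda_k/2$, $8k\varepsilon_{k+1}\le\gamma$, and $t_{\lceil\ell/2\rceil+1}\le\mathcal K\,t_{2\ell}$. Put*

$$
f=\frac{\sigma_k^2\varepsilon_k\varepsilon_{k+1}}{\gamma\,\ell}.
$$

*Then $E\le Ck\mu f$ with probability at least $1-2\Delta$, and $E\ge cf/\mathcal K^2$ with probability at least $\Delta$. The constants depend only on $\Delta$.*

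*In particular, let $\sigma_i=i^{-\beta}$ with $(4q+2)\beta>1$, and fix $k$, $q$ and $\beta$. As $\ell\to\infty$ with $n\ge4\ell$, the errors $\Phi$ and $E$ have exact orders $\ell^{-(4q+2)\beta}$ and $\ell^{-(8q+4)\beta-1}$.*

**Proof.** The upper bound is Theorem 5.3(b). Taking $p=\lfloor\ell/2\rfloor$ gives

$$
\eta\le C\,t_{\lceil\ell/2\rceil+1}/\ell\le C\mathcal K\,t_{2\ell}/\ell .
$$

Since $\lambda_k\varepsilon_k\le d$, it follows that $\delta_*\ge c\lambda_k\varepsilon_k/\mathcal K$. Theorem 5.4(b) now gives the lower bound.

For the power law, $\mathcal K$ is bounded and $\eta$ is of order $\ell^{-(4q+2)\beta}$. For large $\ell$ the other hypotheses hold and $\mu=1$. The order of $\Phi$ follows from Theorems 5.3(a) and 5.4(a). **Q.E.D.**

**Remark 6.1.** For $q=0$ and $\ell\ge2k$, the same choice of $p$ gives $\eta\le C\sum_{j>k}\sigma_j^2/\ell$. Once $8k\varepsilon_{k+1}\le\gamma$, Theorem 5.3(b) reads

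$$
E\le\frac{Ck\mu}{\gamma\,\sigma_{k+1}^2\,\ell^3}\Big(\sum_{j>k}\sigma_j^2\Big)^2 .
$$

The first-order bound decays only like $1/\ell$ in terms of the same tail sum.

## 7. Conclusions and Future Work

When there is a gap after $\sigma_k$ and the sampled subspace also resolves the $(k+1)$-st singular direction, the excess 2-norm error of randomized subspace iteration is the product of two convergence factors. This gives its exact rate in the number of iterations and, for power-law spectra, in the sample size. The first-order bounds of Theorem 5.3 need no gap and strengthen Gu's theorem for every matrix.

Two questions remain open. When $8k\varepsilon_{k+1}>\gamma$, we prove only the first-order bound on $E$, apart from the case in Remark 5.3, and we do not claim that it is sharp. For irregular spectra, our upper and lower bounds differ by a polynomial in $\ell$ and $1/\gamma$, and it would be useful to reduce this to a constant.
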